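\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\newcommand{\ntr}{\overline{\mathrm{tr}}\,}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{The entropy of shallow one-dimensional circuits is complete for one clean qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational preparation of a Gibbs state needs the entropy that a parameterized circuit leaves behind when its ancillas are discarded. For a shallow circuit on a line, the energy and every fixed-order truncation of this entropy can be computed classically. In this paper, we determine the complexity of the entropy itself: estimating it is complete for the one-clean-qubit model (DQC1). We first give a polynomial-time hybrid algorithm, whose quantum part has a single pure qubit, for the entropy of an arbitrary subsystem of a matrix product state of constant bond dimension. We then show that the problem is DQC1-hard for constant-depth nearest-neighbour circuits on a line of $n$ qubits, even with additive error $n^{1-\delta}$. The fidelity and the trace distance of such states are DQC1-complete as well. In particular, a classical computer can evaluate the variational free energy of these circuits in polynomial time if and only if it can estimate the normalized trace of every quantum circuit in polynomial time.
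\end{abstract}

\maketitle

\section{Introduction}

The von Neumann entropy $S(\rho)=-\tr\rho\ln\rho$ enters every variational treatment of thermal equilibrium. The Gibbs state of a Hamiltonian $H$ minimizes the free energy $\mathcal F(\rho)=\tr(H\rho)-\beta^{-1}S(\rho)$, so it can be sought by training a circuit that acts on a system and on ancillas that are later discarded~\cite{WH,CLW,WLW}. The entropy is the difficult term in this loss function. Wang, Li and Wang~\cite{WLW} replace it with the truncated Taylor series
\begin{equation}
S_K(\rho)=\sum_{k=1}^K\frac1k\tr\big(\rho(I-\rho)^k\big)
\end{equation}
and train shallow circuits on spin chains. Other proposals use the second R\'enyi entropy~\cite{GCCB}, or restrict the ansatz so that its spectrum is known in advance~\cite{MS}.

Entropy estimation is known to be hard in several settings. Comparing the output entropies of general circuits is QSZK-complete~\cite{BST}. Gheorghiu and Hoban~\cite{GH} reduced Learning with Errors to the same problem for logarithmic depth, and for constant depth with unbounded fan-out. Gheorghiu~\cite{G26} recently proved hardness for constant-depth circuits on a two-dimensional grid, under a code-based cryptographic assumption. None of these results covers a shallow circuit on a line. Its output is a matrix product state (MPS) of constant bond dimension~\cite{Vidal}. Local observables, measurement samples and $S_K$ for each fixed $K$ are therefore all available classically. For the entropy, trace norm and fidelity of the reduced states, there are Lanczos and other tensor network approximations~\cite{AB,LM} and certified upper and lower bounds~\cite{LZ}. These are not guaranteed to reach a prescribed accuracy in polynomial time. For classical hidden Markov models, in contrast, such quantities can be estimated by sampling~\cite{Kiefer}.

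Our goal is to decide what the untruncated free energy costs in one dimension. The answer is the one-clean-qubit model of Knill and Laflamme~\cite{KL}, in which a classical computer controls a device with one pure qubit and polynomially many maximally mixed ones. Write $\ntr$ for the trace divided by the dimension. The complete problem of this model is \emph{trace estimation}~\cite{KL,SJ}: given a circuit $W$ of Hadamard, $T$ and CNOT gates and an inverse polynomial $\epsilon$, estimate $\mathrm{Re}\,\ntr W$ within $\epsilon$. The model is believed to be stronger than classical computation and weaker than universal quantum computation.

In this paper, we prove that entropy estimation for constant-depth circuits on a line is equivalent to trace estimation under randomized polynomial-time Turing reductions. This is what we mean by DQC1-complete. The same holds for the fidelity and the trace distance, and for arbitrary subsystems of MPS of any sufficiently large constant bond dimension.

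The closest earlier completeness results concern normalized spectral sums of log-local Hamiltonians~\cite{CM,Ji}. There the relevant eigenvectors fill a noticeable part of the Hilbert space, and the Hamiltonian can couple distant qubits. Neither is true here. For the algorithm, the challenge is that the typical subspace of $\rho$ may be an exponentially small part of the space, which a maximally mixed register never sees. We overcome it by rewriting the MPS, scale by scale, in a variable-length code, without ever preparing $\rho$. For the hardness, the challenge is that the circuit has light cones of constant size. We overcome it with an exact identity, which expresses the entropy of a shallow state through the spectral form factor of another shallow circuit at all even times.

\textbf{Organization.} Section~\ref{sec:main} presents the algorithm and its analysis. Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:disc} discusses the consequences. The longer proofs are given in the Appendix.

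\section{Main results}\label{sec:main}

\subsection{Hybrid quantum-classical algorithm for entropy estimation}

\paragraph{Input.}
The input is the classical description of a normalized open-boundary MPS on $n$ qubits with bond dimension $D$, together with an arbitrary division of the qubits into a system $B$ and ancillas $A$. We write $\rho$ for the reduced state on $B$. If at most $g$ two-qubit gates of a circuit cross each cut of the line, its output has $D\le4^g$. This covers constant-depth nearest-neighbour circuits, and also any constant number of the CNOT layers used in Ref.~\cite{WLW}. For the fidelity $F(\rho_1,\rho_2)=\|\sqrt{\rho_1}\sqrt{\rho_2}\|_1$ and the trace distance, the input consists of two such states with the same $B$. In this section $D$ is fixed, and implicit constants may depend on it unless they are called absolute. The symbol $\log$ denotes the base-two logarithm.

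By adding qubits in the state $\ket0$, we may assume that each site holds one system qubit and one ancilla. We also give each site $p=3\lceil\log n\rceil+O(1)$ Bell pairs shared between $B$ and $A$. This adds $np\ln2$ to the entropy and changes neither the fidelity nor the trace distance.

We regard the pure state as a square matrix $M$ from $A$ to $B$, so that $\rho=MM^\dagger$. Bring the MPS to isometric canonical form. Each interval $\Lambda$ then has matrices $M_\Lambda^{\alpha\alpha'}$, labelled by its two bond indices. If $\Lambda$ is split into $\Lambda_1$ and $\Lambda_2$, they satisfy
\begin{equation}\label{eq:mps}
M_\Lambda^{\alpha\alpha'}=\sum_{\alpha''=1}^D M_{\Lambda_1}^{\alpha\alpha''}\otimes M_{\Lambda_2}^{\alpha''\alpha'},
\qquad \|M_\Lambda^{\alpha\alpha'}\|_2\le1 .
\end{equation}
Let $\mathcal M_\Lambda$ be the list of these matrices and their adjoints, for both input states. It has at most $4D^2$ members. We are free to replace every $M\in\mathcal M_\Lambda$ by $VMV^\dagger$, for a common isometry $V$, and to form the larger intervals by Eq.~\eqref{eq:mps}. The norm bounds and the three target quantities do not change.

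\paragraph{Codes.}
A \emph{cell} is the set of binary strings of a given length with prescribed bits at prescribed positions. A \emph{code} is a prefix-free set of strings of polynomial length that is a disjoint union of polynomially many cells. We identify a code with the Hilbert space spanned by its words, as in variable-length quantum coding~\cite{SW}. Concatenating two codes gives their tensor product. Let $\Pi_\ell$ project onto the words of length $\ell$, and put
\begin{equation}
w=\sum_\ell2^{-\ell}\,\Pi_\ell .
\end{equation}
Kraft's inequality gives $\tr w\le1$. A nonnegative integer $\Delta$ is stored as the \emph{padding word} $\ket\Delta=\ket{0^\Delta1}$. Only polynomially bounded values will occur.

For an operator $M$ on a code, let $M_\Delta=\sum_\ell\Pi_{\ell-\Delta}M\Pi_\ell$ be the part that shortens words by $\Delta\in\mathbb Z$. The central object of the algorithm is
\begin{equation}\label{eq:hat}
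\widehat M=\sum_{\Delta\ge0}(1+\Delta)\,M_\Delta w^{-1/2}\otimes\ket\Delta .
\end{equation}
The padding word fills the space that $M_\Delta$ frees, so $\widehat M$ always increases the total length by exactly one. The parts of $M$ that lengthen words are recovered from the adjoint:
\begin{equation}\label{eq:up}
(1+u)\,M_{-u}w^{-1/2}=2^{-u/2}\big(\widehat{M^\dagger}\big)^\dagger(I\otimes\ket u),\qquad u\ge1 .
\end{equation}
This follows from $((M^\dagger)_u)^\dagger=M_{-u}$ and $w^{-1/2}M_{-u}=2^{u/2}M_{-u}w^{-1/2}$.

The algorithm keeps $\|\widehat M\|$ bounded by a constant for all $M\in\mathcal M_\Lambda$. Lemma~\ref{lem:read} will show that the eigenvalues of $\rho$ near $2^{-j}$ can then be found among words of length close to $j$. A register of about $j$ maximally mixed qubits sees them.

\paragraph{Formulas.}
An operator $X$ between codes has \emph{degree} $s$ if it increases every length by $s$. It induces a matrix $X^{[\lambda]}$ from $\lambda$ qubits to $\lambda+s$ qubits. This matrix applies $X$ to the prefix that is a code word, leaves the remaining qubits alone, and annihilates strings with no such prefix. Since codes are prefix-free, $\|X^{[\lambda]}\|\le\|X\|$, and the construction respects sums, products and adjoints.

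A \emph{move} is a polynomially long sequence of steps, each of which applies a gate, inserts a qubit in $\ket0$, or projects a qubit onto $\ket0$ and deletes it. The register may never exceed its initial size by more than a constant. An operator is \emph{elementary} if its induced matrices are explicit linear combinations of polynomially many moves, with polynomially bounded coefficients. The identity of a code, the exchange of two words, and explicit bounded maps of constant degree on padding words are all elementary: one uses a move for each choice of input and output cells.

A \emph{formula} is a binary tree with elementary operators at its leaves. Its gates are sums of operators of equal degree, products, and the map $X\mapsto X(I+X)^{-1}$ for $X\ge0$ of degree zero. The adjoint of a formula is again a formula. A formula for $X$ also gives $X\otimes I$, because $(X\otimes I)^{[\lambda]}=X^{[\lambda]}(I\otimes I)^{[\lambda]}$. We always realize tensor products in this way, after exchanging words so that the active ones come first. Thus every leaf reads only a constant number of words at the front of the register.

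\medskip
\noindent\textbf{Algorithm 1.} Entropy estimation with one clean qubit.
\begin{enumerate}
\item Arrange the sites as the leaves of a balanced binary tree of intervals. Give each site the code of all strings of length $p+1$.
\item Going up the tree, concatenate the codes of the two halves of $\Lambda$ and write formulas for $\widehat M$, $M\in\mathcal M_\Lambda$ (Lemma~\ref{lem:merge}).
\item After each concatenation, estimate one normalized trace for each word length on the quantum device. Use these numbers to compress the code, and update the formulas (Lemma~\ref{lem:compress}).
\item At the root, estimate on the device the contribution of the eigenvalues near $2^{-j}$ for each $j$ (Lemma~\ref{lem:read}). Output their sum minus $np\ln2$.
\end{enumerate}

\subsection{Performance analysis}

\begin{theorem}\label{th:alg}
Fix $D$. A classical randomized computer with access to trace estimation can estimate $S(\rho)$, $F(\rho_1,\rho_2)$ and $\|\rho_1-\rho_2\|_1$ within $\epsilon$, with probability at least $2/3$, in time $\poly(n,1/\epsilon)$. Every trace is requested to inverse polynomial accuracy.
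\end{theorem}

The theorem assumes nothing about the rank, the smallest eigenvalue or the decay of correlations. We prove it through four lemmas.

Recall that a \emph{block-encoding} of $X$ with normalization $\nu$ is a circuit that acts as $X/\nu$ when its extra qubits are prepared in, and projected onto, $\ket{0\cdots0}$. Suppose that such a circuit $U$ has $a$ extra qubits and that $X$ is square. Let $R$ flip the sign of their all-zero state. Then
\begin{equation}\label{eq:trace}
\ntr X=\nu\,2^{a-1}\big(\ntr U-\ntr(RU)\big).
\end{equation}
Hence trace estimation gives $\ntr X$ whenever $\nu$ is polynomial and $a$ is logarithmic.

\begin{lemma}\label{lem:formula}
Let $X$ be given by a formula of depth $O(\log n)$ in which every subformula has norm $O(1)$ and degree $O(1)$. Then $X^{[\lambda]}$ has a block-encoding with error $\eta$, normalization $\poly(n)$, $O(\log n)$ extra qubits and size $\poly(n,\lambda,\log(1/\eta))$.
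\end{lemma}

The proof, in Appendix~\ref{app:formula}, turns the whole formula into a single linear system. All levels of the tree are therefore exact, and approximation errors arise only once. Next we join two intervals.

\begin{lemma}\label{lem:merge}
Suppose that $\|\widehat M\|\le C$ for all $M$ in $\mathcal M_{\Lambda_1}$ and $\mathcal M_{\Lambda_2}$. On the concatenated code, every $M\in\mathcal M_\Lambda$ satisfies $\|\widehat M\|\le5DC^2$. Moreover, $\widehat M$ is a formula of constant size in the hatted operators of the two halves, their adjoints, and elementary operators of norm $O(1)$.
\end{lemma}

\begin{proof}
Define two maps on padding words:
\begin{equation}
E\ket a\ket{a'}=\frac{1+a+a'}{(1+a)(1+a')}\ket{a+a'},\qquad
E'\ket a=\sum_{u=1}^{a}\frac{2^{-u/2}(1+a-u)}{(1+u)(1+a)}\ket u\ket{a-u}.
\end{equation}
The coefficient in $E$ is at most $(1+a)^{-1}+(1+a')^{-1}$, so $\|E\|^2\le4\pi^2/6<9$. Also $\|E'\|^2\le\sum_{u\ge1}2^{-u}=1$.

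In $(M\otimes N)_\Delta=\sum_{a+a'=\Delta}M_a\otimes N_{a'}$ with $\Delta\ge0$, at most one of $a,a'$ is negative. The terms with $a,a'\ge0$ contribute $E(\widehat M\otimes\widehat N)$ to $\widehat{M\otimes N}$. For the terms with $a=-u<0$, first apply $\widehat N$, then split its padding word with $E'$, and then apply $(\widehat{M^\dagger})^\dagger$ to the first code word and $\ket u$. By Eq.~\eqref{eq:up}, the result is
\begin{equation}
\sum_{\Delta\ge0}\sum_{u\ge1}(1+\Delta)\,M_{-u}w^{-1/2}\otimes N_{\Delta+u}w^{-1/2}\otimes\ket\Delta ,
\end{equation}
which is their contribution. The terms with $a'<0$ are symmetric. Thus $\|\widehat{M\otimes N}\|\le5C^2$, and Eq.~\eqref{eq:mps} completes the proof.
\end{proof}

Merging squares the bound, so repeating it would make the bound exponential in $n$. The next lemma prevents this, and it is the main step. Its proof is in Appendix~\ref{app:compress}.

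\begin{lemma}\label{lem:compress}
Let $\mathcal M$ be a list of at most $4D^2$ operators on a code, closed under adjoints, with $\|M\|_2\le1$ and $\|\widehat M\|\le C'$ for a constant $C'\ge1$. Put $b=\lceil\log(1+8D^2C'^2)\rceil$. Suppose that all lengths are at most $J$, that each cell has at least $2^{2p}$ words, and that $p$ exceeds a constant depending on $b$. Using $J$ trace estimates, with failure probability $O(J2^{-p})$, one can find a new code and an isometry $V$ into it such that
\begin{equation}\label{eq:compress}
\big\|\widehat{VMV^\dagger}\big\|\le c_1Db^5\qquad\text{for all }M\in\mathcal M,
\end{equation}
where $c_1$ is absolute. The operators in Eq.~\eqref{eq:compress}, and those whose traces are needed, are formulas of constant size in the $\widehat M$, their adjoints, and elementary operators of norm $O(1)$. The new code has at most $(b+2)J$ cells, each with at least $2^p$ words, and its lengths are at most $J+O(1)$.
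\end{lemma}

The last lemma, proved in Appendix~\ref{app:read}, extracts the answer at the root.

\begin{lemma}\label{lem:read}
Let $M_1,M_2$ be operators on a code with $\|M_i\|_2\le1$. Suppose that $\widehat{M_i}$ and $\widehat{M_i^\dagger}$ have formulas as in Lemma~\ref{lem:formula}. Let $Y$ be one of
\begin{equation}\label{eq:Y}
M_1M_1^\dagger,\qquad M_1^\dagger M_2,\qquad M_1M_1^\dagger-M_2M_2^\dagger ,
\end{equation}
and let $g$ be an efficiently computable function on $(0,1]$ with $|g(1)|\le1$ and $|xg'(x)|\le1$. Then the sum of $s\,g(s)$ over the nonzero singular values $s$ of $Y$ can be estimated within $\epsilon$, using trace estimation, in time $\poly(n,1/\epsilon)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
With $C'=5DC^2$, the number $b$ in Lemma~\ref{lem:compress} grows only logarithmically in $C$. We can therefore fix $C\ge\sqrt2$, depending only on $D$, such that $c_1Db^5\le C$.

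At a single site, $M=2^{-p/2}X\otimes I$ for a $2\times2$ matrix $X$ of norm at most one, and $w=2^{-p-1}I$. So $\widehat M$ is elementary and has norm at most $\sqrt2$. By Lemmas~\ref{lem:merge} and~\ref{lem:compress}, the bound $\|\widehat M\|\le C$ passes from the two halves of an interval to the interval. It therefore holds throughout the tree.

Each level adds a constant to the depth of the formulas. Its new subformulas are made by a constant number of operations from operators of bounded norm and degree, and these bounds do not depend on the level. Lemma~\ref{lem:formula} thus applies at every level, and Eq.~\eqref{eq:trace} supplies the traces needed for compression. All lengths are at most $J=O(np)$. The total failure probability of the compressions is $O(nJ2^{-p})$, which is small by the choice of $p$.

Finally, apply Lemma~\ref{lem:read} at the root. The first operator in Eq.~\eqref{eq:Y}, with $g(x)=-\ln x$, gives the entropy. The other two, with $g=1$, give the fidelity and the trace distance.
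\end{proof}

\section{Hard instances}\label{sec:hard}

We now show that the quantum device cannot be removed from Algorithm~1, unless it can be removed from every one-clean-qubit algorithm.

\begin{theorem}\label{th:hard}
There is an absolute constant $d_0$ with the following property. For every fixed $\delta>0$, trace estimation reduces in polynomial time to a single estimate, within $n^{1-\delta}$, of the entropy of a subsystem of $U\ket{0^n}$. Here $U$ is a nearest-neighbour circuit of depth $d_0$ on a line of $n$ qubits.

For the same class of states, trace estimation also reduces to polynomially many estimates, with inverse polynomial error, of any one of the following quantities: the fidelity with the maximally mixed state, the trace distance to it, or the R\'enyi entropy of a fixed non-integer order $\alpha>0$.
\end{theorem}

The error $n^{1-\delta}$ is nearly the largest possible. The mutual information across a cut of an MPS is at most $2\ln D$. Adding the entropies of blocks of $\log n$ sites therefore gives a classical polynomial-time estimate with error $O(n/\log n)$.

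\subsection{Entropy and the spectral form factor}

The spectral form factor of a unitary $G$ at time $k$ is $|\ntr G^k|^2$. It is a natural observable of the one-clean-qubit model~\cite{PLMP}. The following state contains it at every even time, although its circuit uses $G^\dagger$ only once. The construction combines the ``poor man's cat state'' of Bene Watts, Kothari, Schaeffer and Tal~\cite{BKST} with the way of writing $G\otimes G^\dagger$ through local swaps in Ref.~\cite{ANW}.

\begin{proposition}\label{prop:sff}
Let $G$ be a nearest-neighbour circuit of depth $d\ge1$ on a line of $m$ qubits, and let $\varphi\in\mathbb R$. There is a nearest-neighbour circuit of depth $O(d)$ on a line of $O(m)$ qubits whose reduced state $\rho_\varphi$ on $N=6m-1$ qubits satisfies
\begin{equation}\label{eq:sff}
S(\rho_\varphi)=S_0-\sum_{k=2,4,6,\dots}\frac{2\cos k\varphi}{k(k^2-1)}\,\big|\ntr G^k\big|^2,
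\qquad S_0=(N+1)\ln2-1 .
\end{equation}
More precisely, a uniformly chosen eigenvalue of $2^N\rho_\varphi$ is distributed as $1\pm\cos(\theta+\varphi)$. The sign is uniform, and $e^{i\theta}$ is an independent, uniformly chosen eigenvalue of $G\otimes G^\dagger$.
\end{proposition}

\begin{proof}
Site $i$ holds one qubit from each of two data registers. Both are made maximally mixed by Bell pairs with ancillas. The site also holds two control qubits $c_{2i-1},c_{2i}$ in the state $\ket+$. The circuit performs the following steps.
\begin{enumerate}
\item Apply the phase $e^{i\varphi c_1}$.
\item At each site, swap the data qubits if $c_{2i-1}=1$. Apply $G^\dagger$ to the first data register. At each site, swap the data qubits if $c_{2i}=1$.
\item Write the $2m-1$ parities $y_k=c_k\oplus c_{k+1}$ on fresh qubits.
\item Apply a Hadamard gate to each control. Then dephase the controls and the parities by copying them to fresh ancillas.
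\end{enumerate}
Each site has a constant number of qubits, so the depth on a line is $O(d)$. The system consists of the data, the controls and the parities.

Let $Z$ be the swap of the two data registers. Let $Z'$ and $Z''$ be the partial swaps selected by the odd and even bits of $c$. Step 2 applies $U_c=Z''(G^\dagger\otimes I)Z'$. Complementing all bits of $c$ multiplies both partial swaps by $Z$, so $U_{\bar c}=Z''(I\otimes G^\dagger)Z'$. Hence, for every $c$,
\begin{equation}
U_c^\dagger U_{\bar c}=Z'(G\otimes G^\dagger)Z' .
\end{equation}

The system state is block diagonal in $y$ and in the final control string $x$. Exactly two strings $c,\bar c$ have parities $y$, and we let $c$ be the one with $c_1=0$. The block is $2^{-2m}KK^\dagger$, where
\begin{equation}
K=\pm2^{-2m}\,U_c\big(I+(-1)^{|x|}e^{i\varphi}U_c^\dagger U_{\bar c}\big).
\end{equation}
Its eigenvalues are $2^{-N}\big(1+(-1)^{|x|}\cos(\theta+\varphi)\big)$, which proves the statement about the spectrum.

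Multiply $\ln(1+\cos t)=-\ln2+2\sum_{k\ge1}(-1)^{k+1}k^{-1}\cos kt$ by $1+\cos t$, and average over $t\mapsto t+\pi$. This gives
\begin{equation}
\frac12\sum_\pm(1\pm\cos t)\ln(1\pm\cos t)=1-\ln2+\sum_{k=2,4,\dots}\frac{2\cos kt}{k(k^2-1)} .
\end{equation}
The mean of $e^{ik\theta}$ is $|\ntr G^k|^2$, and Eq.~\eqref{eq:sff} follows.
\end{proof}

Time $k$ enters Eq.~\eqref{eq:sff} with weight about $k^{-3}$, so polynomially long times remain visible. The moment $\tr\rho_\varphi^{K+1}$, on the other hand, involves only times $k\le K+1$. A truncated series cuts off exactly the long-time part.

\subsection{Programming the form factor}

It remains to make repeated use of one shallow circuit perform an arbitrary computation, when all its qubits are maximally mixed.

\begin{proposition}\label{prop:program}
Given a circuit $W$ and $\epsilon>0$, one can construct in time $\poly(|W|,1/\epsilon)$ a nearest-neighbour circuit $G$ of absolute constant depth on a line, an even integer $L\le\poly(|W|,1/\epsilon)$, and a number $\gamma\ge1/\poly(|W|,1/\epsilon)$ such that
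\begin{equation}\label{eq:program}
\Big|\,\big|\ntr G^L\big|^2-1+2\gamma\big(1-\mathrm{Re}\,\ntr W\big)\Big|\le\gamma\epsilon .
\end{equation}
\end{proposition}

In this circuit, qubits circulate past fixed gates that spell out a program. A rare pattern among the random bits tells the program where to act. The proof is in Appendix~\ref{app:program}.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take $G$, $L$ and $\gamma$ from Proposition~\ref{prop:program}. Choose integers $R>2L$ and $\Omega$, and put $\varphi_a=2\pi a/R$ for $0\le a<R$. For each $a$, place $\lfloor\Omega(1+\cos L\varphi_a)\rfloor$ copies of the circuit for $\rho_{\varphi_a}$ side by side on one line. Let $n_c$ be the total number of copies and $S$ their total entropy.

The average of $(1+\cos L\varphi_a)\cos k\varphi_a$ over $a$ equals $1/2$ for $k=L$. It vanishes unless $k\equiv0,\pm L\pmod R$, and all such $k$ other than $L$ exceed $R/2$. Since $|S_0-S(\rho_\varphi)|\le1$, Eq.~\eqref{eq:sff} gives
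\begin{equation}
\frac{n_cS_0-S}{\Omega R}=\frac{|\ntr G^L|^2}{L(L^2-1)}+O\big(R^{-3}+\Omega^{-1}\big).
\end{equation}
The line has $n=O(\Omega Rm)$ qubits, so an error $n^{1-\delta}$ in $S$ changes the left side by $O(m\,\Omega^{-\delta})$. Polynomially large $R$ and $\Omega$ make all errors smaller than $\gamma\epsilon/L^3$. Equation~\eqref{eq:program} then gives $\mathrm{Re}\,\ntr W$ within $O(\epsilon)$.

For the other quantities, the spectrum in Proposition~\ref{prop:sff} gives
\begin{equation}
\ntr f(2^N\rho_\varphi)=\sum_{k=0,2,4,\dots}a_k\cos(k\varphi)\,\big|\ntr G^k\big|^2,
\end{equation}
where the $a_k$ are the cosine coefficients of $f(1+\cos t)$. For even $k\ge2$,
\begin{equation}
|a_k|=\frac{4}{\pi(k^2-1)}\ \text{ if }f(x)=|x-1|,\qquad
a_k=\frac{2^{1-\alpha}\,\Gamma(2\alpha+1)}{\Gamma(\alpha+k+1)\,\Gamma(\alpha-k+1)}\ \text{ if }f(x)=x^\alpha .
\end{equation}
For non-integer $\alpha$, the reflection formula shows that the latter has modulus $\Theta(k^{-1-2\alpha})$. In both cases, a discrete Fourier transform over polynomially many $\varphi_a$ isolates the term $k=L$ to the required accuracy. The first choice of $f$ gives $\|\rho_\varphi-I/2^N\|_1$. The second gives the fidelity for $\alpha=1/2$. For general $\alpha$ it gives $\exp[(1-\alpha)(S_\alpha-N\ln2)]$, where $S_\alpha$ is the R\'enyi entropy, and this number lies between two positive constants.
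\end{proof}

The energy of a local Hamiltonian in an MPS is classically computable. Theorems~\ref{th:alg} and~\ref{th:hard} therefore give the following.

\begin{corollary}
Fix $\beta>0$, a depth $d\ge d_0$, and any explicitly given family of local Hamiltonians with bounded terms, one for each system size. Estimating $\mathcal F(\rho)$ within inverse polynomial error, where $\rho$ is the reduced output of a nearest-neighbour circuit of depth $d$ on a line of system and ancilla qubits, is DQC1-complete. For each fixed $K$, the truncated free energy $\tr(H\rho)-\beta^{-1}S_K(\rho)$ is computable in classical polynomial time.
\end{corollary}

\section{Discussions}\label{sec:disc}

We have determined the complexity of the entropy, fidelity and trace distance of shallow one-dimensional circuits. For variational Gibbs state preparation, the result shows what truncation removes. On a line, the truncated loss function of a shallow ansatz needs no quantum device. The true free energy needs a device with exactly one clean qubit's worth of power. For tensor networks, the result shows that no classical method for these quantities can be both efficient and accurate on all locally purified states, even at constant bond dimension, unless trace estimation is classically easy. It also shows that these problems are not BQP-hard, unless one clean qubit suffices for all of BQP.

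The results have limits. The hard instances use ancillas spread along the line; if all ancillas sit at one end, $\rho$ has rank at most $D$ and its entropy is easy. The degree of the polynomial in Theorem~\ref{th:alg} is large and grows with $D$, so Algorithm~1 is not a proposal for present hardware. Our results also concern the evaluation of the loss function and say nothing about its optimization. It remains open whether the running time can be made polynomial in both $n$ and $D$, and whether the hardness survives a constant rate of noise on every qubit.

\appendix
\section{Technical details}

We use three published tools.
\begin{itemize}
\item[(T1)] Block-encodings can be multiplied, and polynomially many can be linearly combined, with logarithmically many further qubits. A matrix $\mathsf A$ with normalization $\nu$ can be inverted to error $\eta$, with normalization $O(\kappa)$ for any known $\kappa\ge\|\mathsf A^{-1}\|$, using $\poly(\nu,\kappa,\log(1/\eta))$ calls. A bounded even polynomial of degree $t$ can be applied to the singular values using $O(t)$ calls. The last two operations need $O(1)$ further qubits~\cite{GSLW}.
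\item[(T2)] Random nearest-neighbour circuits of size $\poly(q,t,\log(1/\eta))$ on $q$ qubits, without ancillas, form $\eta$-approximate unitary $t$-designs~\cite{BHH}.
\item[(T3)] For a uniformly random unit vector in $\mathbb C^d$, the squared norm of the first $d'$ coordinates lies in $(1\pm\frac18)d'/d$, except with probability $2e^{-cd'}$. Here $c>0$ is absolute~\cite{DG}.
\end{itemize}

\subsection{Supplementary proof for Lemma~\ref{lem:formula}}\label{app:formula}

\begin{proof}
We use the standard linearization of rational formulas~\cite{HW} and keep track of norms. We work with the induced matrices. The depth is $O(\log n)$ and all degrees are bounded, so each of them acts on $\lambda\pm O(\log n)$ qubits. Let $K\ge1$ bound the norms of the subformulas.

We write each subformula as $X=\mathsf u\mathsf A^{-1}\mathsf v$, where $\mathsf u$ and $\mathsf v$ are a block row and a block column with entries $0$ and $I$, and
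\begin{equation}
\|\mathsf u\mathsf A^{-1}\|\le R,\qquad\|\mathsf A^{-1}\mathsf v\|\le R,\qquad\|\mathsf A^{-1}\|\le R^2 .
\end{equation}
For a leaf $X$, take $\mathsf A=\left(\begin{smallmatrix}I&-X\\0&I\end{smallmatrix}\right)$, $\mathsf u=(I,0)$ and $\mathsf v=(0,I)^T$, with $R=K+1$. For a sum, take $\mathsf A_1\oplus\mathsf A_2$ and concatenate the rows and the columns. For a product $X_1X_2$, take $\mathsf u=(\mathsf u_1,0)$, $\mathsf v=(0,\mathsf v_2)^T$ and
\begin{equation}
\mathsf A=\begin{pmatrix}\mathsf A_1&-\mathsf v_1\mathsf u_2\\0&\mathsf A_2\end{pmatrix},\qquad
\mathsf A^{-1}=\begin{pmatrix}\mathsf A_1^{-1}&\mathsf A_1^{-1}\mathsf v_1\mathsf u_2\mathsf A_2^{-1}\\0&\mathsf A_2^{-1}\end{pmatrix}.
\end{equation}
Then $\mathsf u\mathsf A^{-1}=(\mathsf u_1\mathsf A_1^{-1},X_1\mathsf u_2\mathsf A_2^{-1})$ has norm at most $(K+1)R$. The same bound holds for $\mathsf A^{-1}\mathsf v$, and $\|\mathsf A^{-1}\|\le2R^2$.

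For $X(I+X)^{-1}$, keep $\mathsf u$ and $\mathsf v$, and replace $\mathsf A$ by $\mathsf A+\mathsf v\mathsf u$. Its inverse is
\begin{equation}
\mathsf A^{-1}-\mathsf A^{-1}\mathsf v(I+X)^{-1}\mathsf u\mathsf A^{-1},
\end{equation}
of norm at most $2R^2$. The row $\mathsf u\mathsf A^{-1}$ and the column $\mathsf A^{-1}\mathsf v$ are multiplied by the contraction $(I+X)^{-1}$.

Each gate thus multiplies $R$ by at most $K+1$, and $R=\poly(n)$ at the root. The final $\mathsf A$ has polynomially many blocks, made of leaves and identities.

A move is block-encoded with a counter of $O(\log n)$ qubits. Each projection is replaced by an increment of the counter, controlled on the qubit being $\ket1$, and the counter is projected onto zero at the end. On that branch every deleted qubit is in $\ket0$ and can be reused. By (T1), $\mathsf A$ has a block-encoding with polynomial normalization and $O(\log n)$ extra qubits, and so does $\mathsf u\mathsf A^{-1}\mathsf v$.
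\end{proof}

\subsection{Supplementary proof for Lemma~\ref{lem:compress}}\label{app:compress}

\begin{proof}
\emph{Step 1: an operator that detects overlong words.} For $M\in\mathcal M$, define
\begin{equation}
\widetilde M=\sum_{\Delta\ge-b}(1+|\Delta|)\,M_\Delta w^{-1/2}\otimes\ket{\Delta+b},
\qquad v=I+\sum_{M\in\mathcal M}\widetilde M^\dagger\widetilde M .
\end{equation}
By Eqs.~\eqref{eq:hat} and~\eqref{eq:up}, these are formulas of constant size, and $\|\widetilde M\|^2\le C'^2(1+\sum_{u\ge1}2^{-u})=2C'^2$. Hence $I\le v\le2^bI$. The operator $v$ preserves length.

Its weighted mean is much smaller than its norm. We have
\begin{equation}
\tr(w\widetilde M^\dagger\widetilde M)=\sum_{\Delta\ge-b}(1+|\Delta|)^2\|M_\Delta\|_2^2 .
\end{equation}
The terms with $|\Delta|\le b$ sum to at most $(1+b)^2$, since $\|M\|_2\le1$. For $\Delta>b$, the matrix $(1+\Delta)M_\Delta\Pi_\ell$ has norm at most $C'2^{-\ell/2}$ and rank at most $\tr\Pi_{\ell-\Delta}$. By Kraft's inequality,
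\begin{equation}
(1+\Delta)^2\|M_\Delta\|_2^2\le C'^2\sum_\ell2^{-\ell}\tr\Pi_{\ell-\Delta}\le C'^2\,2^{-\Delta},
\end{equation}
and these terms sum to at most one. Therefore
\begin{equation}\label{eq:mean}
\tr(wv)\le1+4D^2\big((1+b)^2+1\big).
\end{equation}

\emph{Step 2: the new code.} The number $2^{-\ell}\tr(\Pi_\ell v)$ is the normalized trace of $(\Pi_\ell v)^{[\ell]}$. For each length $\ell$ that occurs, trace estimation thus gives a number $t_\ell$ with
\begin{equation}
\tr(\Pi_\ell v)\le t_\ell\le\tr(\Pi_\ell v)+2^\ell/J .
\end{equation}
Write $\lceil x\rceil_2$ for the least power of two that is at least $x$. For a large absolute constant $c_0\ge2$ and $0\le k\le b$, put
\begin{equation}
d_\ell=\lceil\tr\Pi_\ell\rceil_2,\qquad d_{\ell,k}=\min\big\{d_\ell,\lceil c_0t_\ell2^{-k}\rceil_2\big\}.
\end{equation}
Since $t_\ell\ge\tr\Pi_\ell$, we have $d_{\ell,0}=d_\ell$ and $d_{\ell,k}\ge2^{-b}d_\ell\ge2^p$. We add one more label $k=*$, which counts as $0$ in all arithmetic.

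By Eq.~\eqref{eq:mean}, there is an integer $z$ with
\begin{equation}
\sum_{\ell,k}d_{\ell,k}\,2^{-(\ell-k)}\le2c_0(b+2)\big(\tr(wv)+1\big)\le2^z\le c_2D^2b^3,
\end{equation}
where $c_2$ is absolute. By the converse of Kraft's inequality, there is a code with one cell for each pair $(\ell,k)$, consisting of $d_{\ell,k}$ words of length $\ell-k+z$. Each word is a fixed header followed by $\log d_{\ell,k}$ free bits. This is the new code. We call the union of the cells with label $k$ its $k$th sector.

\emph{Step 3: random projections.} We define a contraction $S_k$ into the $k$th sector, separately on each length $\ell$. The old words of length $\ell$ form cells whose sizes are powers of two. Replacing their fixed bits by suitable prefixes embeds them in $\log d_\ell$ qubits. Apply a random circuit to these qubits, project all but $\log d_{\ell,k}$ of them onto $\ket0$, and attach the header. The operator $S_k$ is elementary, of degree $z-k$, and $S_*$ is an isometry.

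We claim that, with high probability, for $0\le k\le b$,
\begin{equation}\label{eq:embed}
\|S_kx\|^2\ge2^{-b-1}\|x\|^2\quad\text{on the spectral subspace }v\ge2^{k-1}.
\end{equation}
Fix $\ell$ and $k$, and write $d=d_\ell$, $d'=d_{\ell,k}$. There is nothing to prove if $d'=d$. Otherwise, the projector $\Pi$ onto the length-$\ell$ part of the subspace has rank at most $t_\ell2^{1-k}\le2d'/c_0$. Put $X=(d/d')\,\Pi S_k^\dagger S_k\Pi-\Pi$, so that $\|X\|\le2^b$ always.

For a Haar-random unitary, apply (T3) to a $\frac14$-net of the unit sphere of the subspace, of size at most $9^{4d'/c_0}$. For large $c_0$, this gives $\|X\|\le\frac14$ except with probability $2e^{-cd'/2}$. With $t=\log d'$, it follows that
\begin{equation}
\mathbb E\tr X^{2t}\le d'\big(d'^{-4}+2d'^{2b}e^{-cd'/2}\big)\le2d'^{-3},
\end{equation}
because $d'\ge2^p$ is large in terms of $b$. By (T2), a random circuit of polynomial size satisfies $\mathbb E\tr X^{2t}\le3d'^{-3}$. Markov's inequality gives $\Pr[\|X\|>\frac12]\le3/d'\le3\cdot2^{-p}$. A union bound over $\ell$ and $k$ proves Eq.~\eqref{eq:embed}, with failure probability $O(J2^{-p})$.

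\emph{Step 4: an exact isometry.} Choose continuous functions $f_0,\dots,f_b\ge0$ with $\sum_kf_k^2=1$ on $[1,2^b]$, where $f_k$ is supported in $[2^{k-1},2^{k+1}]$. Write $f_k$ also for $f_k(v)$. For a constant $\xi>0$, put
\begin{equation}
A_k=S_kf_k,\qquad T_k=A_k(A_k^\dagger A_k+\xi)^{-1/2}f_k .
\end{equation}
The operator $T_k$ is a contraction times $f_k$, so $\|T_kv^{1/2}\|\le2^{(k+1)/2}$. By Eq.~\eqref{eq:embed}, $A_k^\dagger A_k\ge2^{-b-1}f_k^2$. Inversion reverses the operator order, and hence
\begin{equation}
0\le f_k^2-T_k^\dagger T_k=\xi f_k(A_k^\dagger A_k+\xi)^{-1}f_k\le2^{b+1}\xi .
\end{equation}
Choose $\xi$ small in terms of $b$. Then replace the $f_k$ and the function $(x+\xi)^{-1/2}$ by sufficiently accurate polynomial approximations on $[1,2^b]$ and $[0,4]$, respectively. Their degrees depend only on $b$. The resulting operators, still called $T_k$, are formulas of constant size. With $P=\sum_{k=0}^bT_k^\dagger T_k$, they satisfy
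\begin{equation}
\|P-I\|\le2^{-b},\qquad\|T_kv^{1/2}\|\le2\cdot2^{k/2}.
\end{equation}
Now define
\begin{equation}
V_k=2T_k(I+P)^{-1},\qquad V_*=S_*(I-P)(I+P)^{-1},\qquad V=V_*+\sum_{k=0}^bV_k .
\end{equation}
Each component is a formula, since $(I+P)^{-1}=I-P(I+P)^{-1}$. The sectors are orthogonal and $4P+(I-P)^2=(I+P)^2$, so $V$ is exactly an isometry. The operator $2(I+P)^{-1}-I=(I-P)(I+P)^{-1}$ has norm at most $2^{-b}$, while $\|T_k\|\le2$ and $\|v^{1/2}\|\le2^{b/2}$. For every label $k$, including $*$, we therefore have
\begin{equation}\label{eq:Vk}
\|\widetilde MV_k^\dagger\|\le\|v^{1/2}V_k^\dagger\|\le4\cdot2^{k/2}.
\end{equation}

\emph{Step 5: the new bound.} Let $w_{\rm new}$ be the weight operator of the new code. Then $V_k^\dagger w_{\rm new}^{-1/2}=2^{(z-k)/2}w^{-1/2}V_k^\dagger$. The operator $V_{k'}M_\Delta V_k^\dagger$ shortens new words by $\Delta+k'-k$, and this is nonnegative only if $\Delta\ge-b$. Consequently,
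\begin{equation}
\widehat{VMV^\dagger}=\sum_{k,k'}2^{(z-k)/2}\,(V_{k'}\otimes E_{k'-k})\,\widetilde M\,V_k^\dagger,
\qquad E_s\ket{\Delta+b}=\frac{1+\Delta+s}{1+|\Delta|}\ket{\Delta+s},
\end{equation}
where $E_s$ gives zero if $\Delta+s<0$. Each term has degree one, and $\|E_s\|\le1+b$. This is a formula of constant size. By Eq.~\eqref{eq:Vk}, its norm is at most $4(b+2)^3\,2^{z/2}\le c_1Db^5$.
\end{proof}

\subsection{Supplementary proof for Lemma~\ref{lem:read}}\label{app:read}

\begin{proof}
In all three cases, $\|Y\|\le1$ and $\|Y\|_1\le2$. Extend $g$ by a constant beyond $1$, and put $\phi_j(y)=y\,g(2^{-j}y)\max\{0,1-|\log y|\}$. This function is supported in $[\frac12,2]$ and has Lipschitz constant $O(j+1)$. The desired sum equals
\begin{equation}\label{eq:scales}
\sum_{j\ge0}2^{-j}\tr\phi_j\big(2^j|Y|\big).
\end{equation}
If all lengths are at most $J$, then $Y$ has rank at most $2^J$. The terms beyond $j=O(J+\log(1/\epsilon))$ can thus be dropped. It suffices to estimate each remaining term to inverse polynomial accuracy.

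Let $C$ bound the norms of the hatted operators. Equations~\eqref{eq:hat} and~\eqref{eq:up} give $\|M_iw^{-1/2}\|\le3C$ and $\|w^{-1/2}M_i\|\le3C$. Fix $j$ and an integer $u$. We truncate the $M_i$ in two steps, and neither step increases $\|M_i\|_2$.

First delete the rows and columns of words shorter than $j-u$. There are at most $2^{j-u}$ such words, so $Y$ changes by a matrix of rank $O(2^{j-u})$. The number of singular values above any threshold changes by at most this rank. Hence the $j$th term of Eq.~\eqref{eq:scales} changes by $O((j+1)2^{-u})$. After this step, $\|M_i\|\le3C\,2^{-(j-u)/2}$.

Next delete the rows and columns of words longer than $j+3u$. This changes $M_i$ by at most $6C\,2^{-(j+3u)/2}$ in norm, so each singular value of $2^jY$ moves by $O(2^{-u})$. Only $O(2^j)$ of them exceed $\frac12$, before or after the change. The $j$th term again changes by $O((j+1)2^{-u})$. A choice $u=O(\log(n/\epsilon))$ makes both errors small enough.

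Store each remaining word in $j+3u$ qubits by appending zeros. The truncated matrix $2^{j/2}M_i$ has $O(u^2)$ blocks. For $\Delta\ge0$, the block from length $\ell$ to length $\ell-\Delta$ is
\begin{equation}
\frac{2^{(j-\ell)/2}}{1+\Delta}\,(I\otimes\bra\Delta)\,\widehat{M_i}\,\Pi_\ell ,
\end{equation}
with coefficient at most $2^{u/2}$. The other blocks are adjoints of the corresponding blocks of $M_i^\dagger$. By Lemma~\ref{lem:formula} and (T1), the truncated $2^jY$ has a block-encoding with polynomial normalization on $j+O(\log(n/\epsilon))$ qubits in total.

Jackson's theorem approximates the even extension of $\phi_j$, to inverse polynomial error on the relevant interval, by an even polynomial of polynomial degree. By (T1) and Eq.~\eqref{eq:trace}, we can estimate the normalized trace of $\phi_j(2^j|Y|)$ on $j+3u$ qubits to any inverse polynomial accuracy. Multiplying it by the polynomial factor $2^{3u}$ gives the $j$th term.
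\end{proof}

\subsection{Supplementary proof for Proposition~\ref{prop:program}}\label{app:program}

\begin{proof}
\emph{Step 1: exchanging space and time.} Consider six \emph{tracks}, each a ring of $L$ qubits. A \emph{column} consists of the six qubits at one position. A \emph{program} $Q$ has stages $t=1,\dots,T$. Stage $t$ applies the same six-qubit gate $u_t$ to every column, and then rotates track $a$ by $r_{t,a}\in\{1,2\}$ positions. We require $\sum_tr_{t,a}=L$ for every $a$.

We build a shallow circuit $G$ with $\ntr G^L=\ntr Q$. This is a form of the space-time duality used for kicked spin chains~\cite{AWGG}. Place $T$ stations on a circle. Between stations $t$ and $t+1$, give track $a$ a queue of $r_{t,a}$ qubits. The circuit $G$ applies $u_t$, for all $t$ at once, to the six qubits at the front of the queues entering station $t$. It then advances every track by one qubit.

Both $\tr Q$ and $\tr G^L$ are contractions of the same network. It has a copy $(t,x)$ of $u_t$ for each $t\in\mathbb Z_T$ and $x\in\mathbb Z_L$, and output $a$ of $(t,x)$ is joined to input $a$ of $(t+1,x+r_{t,a})$. For $Q$ the index $x$ is the column, and for $G$ it is the time. Both circuits act on $6L$ qubits, so their normalized traces agree.

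Fold the circle onto a line, so that each site holds at most two stations with their incoming queues. Across each boundary between sites, every track sends one qubit to the right and one to the left. The advance is implemented by swapping these pairs and then permuting the qubits within each site. Sites have bounded size, so $G$ is a nearest-neighbour circuit of absolute constant depth.

\emph{Step 2: a marker among random bits.} One stage can shift any track by $\pm1$ relative to the others. A common rotation of all tracks commutes with every stage. We can therefore write a program as any sequence of column gates and relative shifts whose net relative shift is zero. We then take $L$ to be the total common rotation, which acts trivially on a ring of that size. Idle stages make $L$ even and as large as needed.

Name the tracks pattern, $Y_1$, $Y_2$, $Y_3$, bus and data. The pattern track is only ever read. Call a column \emph{marked} if the next $r$ pattern bits are $01^{r-1}$. A marked column plays the role of the control unit in a globally controlled computer~\cite{Lloyd}.

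We can add the indicator $\mu$ of being marked to $Y_1$, modulo two and in all columns at once, whatever the $Y$ tracks contain. We use the method of Ben-Or and Cleve~\cite{BC}. A single pattern bit, or its negation, is added to any $Y$ track by $O(r)$ shifts and one gate. To add a product $fg$ to $Y_1$, perform
\begin{equation}
Y_2\mathrel{+}=f,\qquad Y_3\mathrel{+}=g,\qquad Y_2\mathrel{+}=f,\qquad Y_3\mathrel{+}=g,
\end{equation}
with the Toffoli gate $Y_1\mathrel{+}=Y_2Y_3$ after each of the four steps. This restores $Y_2$ and $Y_3$, and it adds to $Y_1$ the value
\begin{equation}
(y_2+f)y_3+(y_2+f)(y_3+g)+y_2(y_3+g)+y_2y_3=fg .
\end{equation}
Recursing on the two halves of the pattern, with the roles of the $Y$ tracks permuted, adds $\mu$ in $O(r^3)$ stages.

Let $u$ be a gate on the bus and data qubits of a column with $u^2=I$. Apply $u$ controlled on $Y_1$, add $\mu$ to $Y_1$, and repeat both steps. The net effect is $u^{y_1+\mu}u^{y_1}=u^\mu$. So $u$ acts exactly on the marked columns, and the $Y$ tracks are restored.

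\emph{Step 3: running $W$.} Represent complex numbers by real $2\times2$ matrices on one additional qubit. This turns $W$ into a real circuit $W'$ with $\ntr W'=\mathrm{Re}\,\ntr W=:\tau$. Its gates are orthogonal matrices on at most two qubits, and each is a product of at most four reflections. We may thus take $W'$ to consist of $s$ two-qubit gates that square to the identity, acting on $q$ qubits.

Identify these qubits with the $q$ data qubits that follow a marked column. To apply a gate to qubits $i$ and $i'$, shift the data track and swap qubit $i$ into the bus. Shift again and apply the gate to the bus and qubit $i'$. Then shift back and undo the swap. The swaps and the gate are conditioned on the marker as in Step 2. The resulting program has $q+r\le L=O(s(q+r^3))$.

For a fixed content of the pattern track, $Q$ is the identity if no column is marked, and it is $W'\otimes I$ if exactly one is marked. Put $\gamma=L2^{-r}$. Two occurrences of $01^{r-1}$ cannot overlap, so two given columns are both marked with probability at most $4^{-r}$. The probability of exactly one marker therefore lies in $[\gamma-\gamma^2,\gamma]$, and that of two or more is at most $\gamma^2$. Hence
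\begin{equation}
\ntr G^L=\ntr Q=1-\gamma(1-\tau)+O(\gamma^2),\qquad
\big|\ntr G^L\big|^2=1-2\gamma(1-\tau)+O(\gamma^2).
\end{equation}
A choice $r=O(\log(sq/\epsilon))$ makes the last error at most $\gamma\epsilon$ and keeps $\gamma$ inverse polynomial. This proves Eq.~\eqref{eq:program}.
\end{proof}

\end{document}
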